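\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\ra{\rightarrow}
\def\eps{\varepsilon}

\begin{document}
\title{Exact growth thresholds for slice lengths in stochastic LTV fusion among anonymous sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safavi and Khan showed that leader-follower fusion converges whenever some of its slices, appearing in any order, have lengths that grow at a suitable logarithmic rate. We determine how far this guarantee can be improved by redesigning the update. We consider $n\geq3$ sensors and one constant anchor. The sensors exchange only their states and cannot tell one another apart. Each forms convex combinations of its present and past readings, with coefficients that may depend on its own contact history but not on the values read. Let $L_\nu$ be a non-decreasing bound on the length of the $\nu$th selected slice. Some rule of this kind guarantees convergence if and only if $\liminf_\nu L_\nu/\nu^{1/(2n-4)}=0$, and its memory may then grow arbitrarily slowly. If each sensor has a fixed number of registers, updated by convex combinations, the exact condition is $\liminf_\nu L_\nu/\ln\nu<\infty$. We also characterize the monotone series tests on slice lengths that such rules can satisfy.
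\end{abstract}

\section{Introduction}\label{intro}
Many fusion algorithms for mobile networks are linear time-varying (LTV) systems,
\begin{equation}\label{ltv}
\mb{x}(k)=P_k\mb{x}(k-1)+B_ku,\qquad k\geq1,
\end{equation}
where $\mb{x}(k)\in\mbb{R}^n$ holds the sensor states, $u$ is the state of an anchor, and $[P_k~B_k]$ is row-stochastic. The goal is that every sensor converges to $u$. Safavi and Khan~\cite{SK} cut the sequence of updates into \emph{slices}, $M_1,M_2,\ldots$, in each of which the influence of the anchor reaches all sensors. They assume that sensor-to-sensor updates use weights of at least $\beta_1>0$, and that updates with the anchor leave a total weight of at most $\beta_2<1$ on the sensors. They then prove $\|M_j\|_\infty\leq1-\beta_1^{|M_j|-1}(1-\beta_2)$, where $|M_j|$ is the slice length. Hence the states converge if, for each $\nu$, there is a separate slice of length at most $\ln\nu/\ln(1/\beta_1)+O(1)$, see~\cite[Theorem~1(iii)]{SK}.

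A distinctive feature of this guarantee is that the selected slices may come \emph{in any order}, with arbitrarily many and arbitrarily long slices between them. This matters for mobile sensors, which cannot know when the network is well connected. We ask how far the logarithm can be raised while this feature is kept, when the designer may choose the weights freely, let them tend to zero, and store past readings.

For weights bounded away from zero, it is well known that unbounded intervals between connections can destroy convergence; see Bertsekas and Tsitsiklis~\cite[Ch.~7]{BT} and Moreau~\cite{Moreau}. In these examples, repeated contacts with one neighbor dilute what was learned from another, and our schedules use the same idea. Lorenz~\cite{Lorenz} gives a series criterion for consensus that allows logarithmic growth, and Olshevsky, Paschalidis and Spiridonoff~\cite{OPS} obtain logarithmic conditions for push-sum. Chen \emph{et al.}~\cite{Chen} design gains for noisy consensus on balanced graphs and find a critical polynomial rate, but they bound every interval in terms of its starting time. Martin and Girard~\cite{MG} obtain a series criterion with an exponent depending on $n$, which concerns ratios of reciprocal weights. Longer gaps can be handled when nodes store values from a fixed set of identified neighbors~\cite[Ch.~6]{BT}, or transmit freshness indices~\cite{Mitra}. Averaging over the whole past is studied for multi-agent systems in~\cite{PW}, and for a single sequence, with a sharp threshold, in~\cite{LM}. To our knowledge, earlier work gives anonymous linear fusion neither a polynomial guarantee in arbitrary order, nor a limit on slice growth that holds for all weights and all uses of memory.

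Our results concern $n\geq3$ anonymous sensors and the linear-convex rules of Section~\ref{PF}. \emph{Limits}: no such rule can replace the logarithm by $c\,\nu^{1/(2n-4)}$, for any $c>0$. No rule with a fixed number of convexly updated registers can replace it by a function that grows faster than every multiple of $\ln\nu$. \emph{Design}: both limits are exact. In particular, every non-decreasing bound that is $o(\nu^{1/(2n-4)})$ is achieved by a rule whose number of registers tends to infinity as slowly as one wishes. \emph{Series tests}: for a positive non-increasing $\varphi$, some rule converges whenever $\sum_j\varphi(|M_j|)=\infty$ if and only if $\sum_\ell\ell\,\varphi(\ell)^{1/(n-2)}<\infty$.

The exponent has a simple explanation. Suppose a sensor gives weight $p_t$ to the reading it took $t$ updates ago. To profit from a rare short slice, it must keep the mean age $\sum_ttp_t$ finite, as renewal theory suggests~\cite{EFP}. Thus $p_t$ is at best slightly below $t^{-2}$. In a slice of length $\ell$, the anchor's value can be forced through $n-2$ relays, each of which takes of the order of $\ell$ further readings before passing it on. The slice then contracts by about $\ell^{-2(n-2)}$. The main work is to prove this for weights that vary arbitrarily with time and from sensor to sensor.

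Section~\ref{PF} describes the model. Section~\ref{IP} bounds the effect of a slice from both sides, and Section~\ref{stability} derives the two thresholds. Section~\ref{app} treats series tests and gives an explicit leader-follower rule. Section~\ref{example} contains an example, and Section~\ref{conc} concludes.

\section{Problem formulation}\label{PF}
\subsection{Distributed Dynamic Fusion}
There are $n\geq3$ sensors, $1,\ldots,n$, and an anchor, $0$, with constant state $u$. A \emph{schedule} specifies, for each time $k\geq1$, one updating sensor $i_k$ and a non-empty set of neighbors $\mc{N}_k\subseteq\{0,\ldots,n\}\setminus\{i_k\}$. Sensor $i_k$ reads the current states of these neighbors and changes its own state. All other states stay fixed. As in~\cite{SK}, instants without a contact are not counted.

The first slice starts at the first update that reads the anchor. Within a slice, a sensor becomes \emph{informed} when it first reads the anchor or an already informed sensor. After all sensors are informed, the next update that reads the anchor starts a new slice. We write $M_1,M_2,\ldots$ for the slices that end, and $|M_j|\geq n$ for the number of updates in $M_j$. Under the assumptions of~\cite{SK}, the informed sensors are exactly the sub-stochastic rows of the product accumulated in the slice. These are therefore the slices of~\cite[Section~III]{SK}, described without reference to weights.

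\subsection{Assumptions}
Let $\xi_i(r)$ be the state of sensor $i$ after its own $r$th update, with $\xi_i(0)=x_i(0)$. Let $z_i(s)$ be the average of the sensor states that it reads at its $s$th update. Its \emph{record} lists, for each of its updates so far, the time $k$, the number of sensors read, and whether the anchor was read. A \emph{rule} is any update law satisfying {\bf R0} and {\bf R1}.

\noindent{\bf R0} (convexity): The state is
\begin{equation}\label{rule}
\xi_i(r)=c_i(r,0)\,x_i(0)+\sum_{s=1}^rc_i(r,s)\,z_i(s)+b_i(r)\,u,
\end{equation}
with non-negative coefficients that sum to one. Here $c_i(r,s)=0$ if no sensor was read at update $s\geq1$, and $b_i(r)=0$ until the sensor has read the anchor.

\noindent{\bf R1} (locality and anonymity): The coefficients in Eq.~\eqref{rule} are functions of $i$ and of the record of sensor $i$ after $r$ updates.

We say that a rule has $d$ \emph{registers} if it also satisfies the following.

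\noindent{\bf R2} (bounded memory): The state $\xi_i(r)$ is the first entry of a vector $\mb{y}_i(r)\in\mbb{R}^d$, where $\mb{y}_i(0)=x_i(0)\mb{1}$ and
\begin{equation}\label{reg}
\mb{y}_i(r)=A\,\mb{y}_i(r-1)+\mb{a}\,z_i(r)+\mb{b}\,u.
\end{equation}
The matrix $[A~\mb{a}~\mb{b}]$ is non-negative, row-stochastic, and a function of $i$ and the record. We require $\mb{a}=\mb{0}$ if no sensor is read, and $\mb{b}=\mb{0}$ until the anchor has been read.

If Eq.~\eqref{reg} holds with vectors $\mb{y}_i(r)$ of varying dimension at most $D(r)$, we say that the rule has $D(r)$ registers.

{\bf Remarks:} Rules with one register are systems of the form~\eqref{ltv}, and include the equal-neighbor rule. No positive lower bound is placed on the weights. A rule may be tailored to $n$ and to the bound on slice lengths, it may differ between sensors, and it may use the global time. The record is not counted as memory. These freedoms strengthen the impossibility results. The rules that we construct are the same at all sensors and do not use the global time.

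\section{Infinite products of (sub-) stochastic updates}\label{IP}
We first show how much a slice can be made to contribute, and then how little it can be forced to contribute. For $1\leq g\leq r$, let
\[
Q_i(r,g)=\sum_{s=0}^{r-g}c_i(r,s)
\]
be the weight on data that are at least $g$ updates old. Put $Q_i(r,g)=0$ for $g>r$.

A \emph{freezing rule} is given by one array $c(r,s)\geq0$, $0\leq s\leq r$, with unit row sums. Every sensor uses this array until it first reads the anchor, and from that update on its state is $u$. We write $Q(r,g)$ for the corresponding tail, and set
\[
w(j,\ell)=\inf\{c(r,s):\ s\geq j,\ 0\leq r-s\leq\ell\}.
\]

\begin{lem}\label{upper}
Consider a freezing rule with $Q(r,g)\leq W(g)$ for all $r,g$, where $\sum_gW(g)<\infty$. Suppose that, for every integer $G\geq0$,
\begin{equation}\label{div}
w(1,G)>0\qquad\mbox{and}\qquad\sum_jw(j,G+|M_j|)^{n-2}=\infty.
\end{equation}
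Then $\mb{x}(k)\ra u\mb{1}$ for all $\mb{x}(0)$ and $u$.
\end{lem}
\begin{proof}
Call a pair $(l,r)$ \emph{frozen} if sensor $l$ reads the anchor in one of its first $r$ updates. Define a random walk on pairs, which \emph{succeeds} on reaching a frozen pair and \emph{fails} on reaching a pair $(l,0)$. From any other pair $(l,r)$, it chooses $s$ with probability $c(r,s)$. If $s=0$, it moves to $(l,0)$. Otherwise it chooses uniformly one of the values $\xi_{l'}(r')$ read at the $s$th update of $l$, and moves to $(l',r')$. The walk goes strictly backward in time, so it stops, and it visits each pair at most once.

Fix a sensor $i$ and a time $K$, and start the walk at the pair representing $x_i(K)$. By Eq.~\eqref{rule}, $x_i(K)$ is the expected state at the final pair. If $f$ is the probability of failure, then $|x_i(K)-u|\leq f\,\|\mb{x}(0)-u\mb{1}\|_\infty$.

Fix $G$ and a slice $M_j$ that ends by time $K$. Let $k^*$ be the time at which its last sensor becomes informed, and let $\rho_l\geq1$ be the number of updates of sensor $l$ up to and including time $k^*$. Put
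\[
Z=\{(l,r):\ \rho_l\leq r\leq\rho_l+G\},\qquad\eta=n\sum_{g>G}W(g).
\]
The walk starts in the region $\{(l,r):r\geq\rho_l\}$. It can leave this region only by choosing some $s\leq\rho_l$, and it must leave in order to fail. The probability that it makes such a choice at a pair with $r-\rho_l>G$ is at most $\eta$. Hence it visits a non-frozen pair of $Z$ with probability at least $f-\eta$.

Let $(l,r)$ be the first such pair. For each sensor $v$, let $s_v$ be the index of the update at which $v$ becomes informed in $M_j$. Every earlier slice contains an update of $v$, so $j\leq s_v\leq\rho_v$. Also $\rho_v-s_v\leq|M_j|$, and $s_v=\rho_v$ for the last informed sensor. Since $(l,r)$ is not frozen, update $s_l$ of sensor $l$ reads a sensor $l'$ that was informed earlier. The value read is $\xi_{l'}(r')$ with $s_{l'}\leq r'\leq\rho_{l'}$. The walk moves to $(l',r')$ with probability at least $w(j,G+|M_j|)/n$, and with probability at least $w(1,G)/n$ if $l$ is the last informed sensor.

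Repeat this step until a frozen pair is reached. This happens at the latest at the first informed sensor, which read the anchor. Each of the other $n-1$ sensors accounts for at most one step. Therefore, with probability at least $(f-\eta)\theta_j$, where
\[
\theta_j=n^{-(n-1)}\,w(1,G)\,w(j,G+|M_j|)^{n-2},
\]
the walk succeeds and its last step uses an update in $M_j$. These events are disjoint for different $j$. If $J\geq1$ slices end by time $K$, and $J$ is large enough for the sum below to be positive, we obtain
\[
f\leq n\sum_{g>G}W(g)+\Big(\sum_{j\leq J}\theta_j\Big)^{-1}.
\]
Let $K\ra\infty$, using Eq.~\eqref{div}, and then let $G\ra\infty$.
\end{proof}

For the rest of this section, fix an arbitrary rule and take $u=0$ and $\mb{x}(0)=\mb{1}$. All states then lie in $[0,1]$. Divide time into \emph{rounds} of $n$ updates, and call time $(r-1)n+i$ \emph{slot} $i$ of round $r$. Sensor $i\geq2$ has the \emph{regular record} if it updates exactly in slot $i$ of every round, each time reading one sensor and not the anchor. From now on, $c_i(r,s)$ and $Q_i(r,g)$ refer to this record. By {\bf R1}, they do not depend on which sensors are read.

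Call the rule \emph{sound} if $\mb{x}(k)\ra\mb{0}$ on every schedule with infinitely many slices of length $n$. The next lemma is the time-varying form of the statement that the mean age must be finite.

\begin{lem}\label{visit}
For a sound rule there are numbers $\mu_i(r)\in[0,1]$, for $2\leq i\leq n$ and $r\geq1$, and constants $h\in(0,1]$ and $\ell_*$, such that
\begin{align}
\sum_{i=2}^n\sum_{r>t}\mu_i(r)\,Q_i(r,r-t)&\leq1\qquad\mbox{for all }t\geq0,\label{cut}\\
\sum_{r\in I}\mu_i(r)&\geq h|I|\label{mass}
\end{align}
for all $i$ and all intervals $I$ of at least $\ell_*$ rounds.
\end{lem}
\begin{proof}
Consider a walk on $\{1,\ldots,n\}\times\{0,1,\ldots\}$ that stops when its second coordinate is zero. For $i\geq2$, it moves from $(i,r)$ to $(i-1,s)$ with probability $c_i(r,s)$. From $(1,s)$ it moves to $(n,s-1)$. The quantity $nr+i$ decreases at each step, so no pair is visited twice. Let $\mu_i^R(r)$ be the probability that the walk started at $(n,R)$ visits $(i,r)$. By a diagonal argument, there is an infinite set $\mc{R}$ along which every $\mu_i^R(r)$, $1\leq i\leq n$, has a limit $\mu_i(r)$.

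The second coordinate passes from above $t$ to at most $t$ only once. Hence Eq.~\eqref{cut} holds for each $\mu^R$, and for $\mu$ by Fatou's lemma.

Given a set $E$ of rounds, consider the following schedule, in which sensor $i$ updates in slot $i$ of every round. Sensor $1$ reads the anchor, and sensor $i\geq3$ reads sensor $i-1$. Sensor $2$ reads sensor $1$ in the rounds of $E$, and sensor $n$ in all other rounds. Sensors $2,\ldots,n$ have regular records. Moreover, $z_i(s)=\xi_{i-1}(s)$ for $i\geq3$, and $z_2(s)=\xi_n(s-1)$ for $s\notin E$. Expanding Eq.~\eqref{rule}, we see that $\xi_n(R)$ is at least the probability that the walk avoids $\{1\}\times E$. Thus
\begin{equation}\label{ring}
\xi_n(R)\geq1-\sum_{t\in E,\,t\leq R}\mu_1^R(t).
\end{equation}
If $t$ and $t+1$ both belong to $E$, then a slice ends with round $t$, and round $t+1$ is a slice of length $n$.

Suppose that $\liminf_t(\mu_1(t)+\mu_1(t+1))=0$. Choose $t_1<R_1<t_2<R_2<\cdots$ as follows. Take $t_m$ with $\mu_1(t_m)+\mu_1(t_m+1)<2^{-m-1}$. Then take $R_m\in\mc{R}$ so large that the inequalities for $t_1,\ldots,t_m$ also hold with $\mu^{R_m}$ in place of $\mu$. For $E=\bigcup_m\{t_m,t_m+1\}$, Eq.~\eqref{ring} gives $\xi_n(R_m)\geq1/2$ for all $m$. This contradicts soundness.

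Hence there are $h\in(0,1]$ and $t_0$ with $\mu_1(t)+\mu_1(t+1)\geq4h$ for $t\geq t_0$. Between two visits to $\{1\}\times I$, the walk visits $\{i\}\times I$ for every $i\geq2$. Taking expectations and limits,
\[
\sum_{r\in I}\mu_i(r)\geq\sum_{r\in I}\mu_1(r)-1\geq4h\Big\lfloor\frac{|I|-t_0}{2}\Big\rfloor-1,
\]
which gives Eq.~\eqref{mass} for all long enough $I$.
\end{proof}

We next describe a way of informing all sensors while barely moving sensor $n$. A \emph{passage after round $R$} is a list of rounds $R<r_1<\cdots<r_m$, where $2\leq m\leq n-1$. Its \emph{length} is $n(r_m-r_1+1)$, and its \emph{loss} is
\begin{equation}\label{loss}
\Lambda=\prod_{i=2}^mc_i(r_i,r_{i-1})+\sum_{i=2}^mQ_i(r_i,r_i-R).
\end{equation}
For $\ell\geq2n$, define
\[
\eps(\ell)=\sup_{R\geq0}\ \inf\{\mbox{loss of a passage after round $R$ of length at most $\ell$}\}.
\]
The function $\eps$ is finite and non-increasing.

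\begin{lem}\label{schedule}
Let $\ell_\nu\geq2n$ be integers with $\sum_\nu\eps(\ell_\nu)<\infty$. There is a schedule with distinct slices of lengths at most $\ell_\nu$, for all large $\nu$, on which $x_n(k)\geq1/2$ for all $k$.
\end{lem}
\begin{proof}
Drop finitely many terms and renumber, so that $\sum_{\nu\geq1}\eps(\ell_\nu)\leq1/8$. Choose passages $\Pi_1,\Pi_2,\ldots$ in turn. Here $\Pi_j$ is a passage after round $R_j$, where $R_1=0$ and $R_{j+1}$ is one more than the last round of $\Pi_j$. We take $\Pi_j$ of length at most $\ell_{\lceil j/2\rceil}$ and with loss $\Lambda_j\leq\eps(\ell_{\lceil j/2\rceil})+2^{-j-2}$. Then $\sum_j\Lambda_j\leq1/2$.

By default, sensor $i\leq n-1$ reads sensor $n$ in slot $i$ of every round, and slot $n$ is filled by sensor $1$ reading sensor $n$ again. For each passage $r_1<\cdots<r_m$, we replace some of these updates:
\begin{enumerate}[(a)]
\item for $2\leq i\leq m$, sensor $i$ reads sensor $i-1$ in slot $i$ of round $r_{i-1}$;
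\item for $m<i\leq n$, sensor $i$ reads sensor $m$ in slot $i$ of round $r_m$;
\item if the passage has an odd index, sensor $1$ reads the anchor in slot $1$ of rounds $r_1$ and $r_m+1$.
\end{enumerate}
Sensors $2,\ldots,n-1$ have regular records, and sensor $n$ updates once per passage. Each passage carries information from sensor $1$ to all sensors. Hence rounds $r_1,\ldots,r_m$ of an odd passage form a slice. The next slice is completed by the following even passage, and lasts until the next odd passage begins. So the required slices exist.

Let $\lambda_j=1-\Lambda_1-\cdots-\Lambda_j$. We show by induction that the value read by sensor $n$ in $\Pi_j$ is at least $\lambda_j$. By {\bf R0}, this proves the lemma. By the induction hypothesis and {\bf R0}, the state of sensor $n$ is at least $\lambda_{j-1}$ until its update in $\Pi_j$. For the rounds of $\Pi_j$, put $\delta_1=1$ and $\delta_i=\max\{\lambda_{j-1}-\xi_i(r_i),0\}$ for $2\leq i\leq m$.

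In rounds $R_j+1,\ldots,r_i$, sensor $i$ reads values of at least $\lambda_{j-1}$, except in round $r_{i-1}$, where it reads at least $\lambda_{j-1}-\delta_{i-1}$. Its older data are non-negative. Therefore
\[
\delta_i\leq c_i(r_i,r_{i-1})\,\delta_{i-1}+Q_i(r_i,r_i-R_j).
\]
Iterating gives $\delta_m\leq\Lambda_j$. Sensor $n$ thus reads $\xi_m(r_m)\geq\lambda_j$.
\end{proof}

It remains to bound $\eps$. We do so first for arbitrary memory.

\begin{lem}\label{poly}
Every sound rule satisfies $\sum_{\ell\geq2n}\ell\,\eps(\ell)^{1/(n-2)}<\infty$.
\end{lem}
\begin{proof}
With the notation of Lemma~\ref{visit}, let
\[
T(\ell)=\liminf_{N\ra\infty}\frac1N\sum_{r\leq N}\sum_{i=2}^{n-1}\mu_i(r)\,Q_i(r,\ell).
\]
Summing Eq.~\eqref{cut} over $0\leq t<N$ gives $\sum_{\ell\geq1}\sum_{r\leq N}\sum_i\mu_i(r)Q_i(r,\ell)\leq N$. By Fatou's lemma,
\begin{equation}\label{sumT}
\sum_{\ell\geq1}T(\ell)\leq1.
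\end{equation}

Fix $\ell\geq\ell_*$, $R\geq0$, $\tau>T(\ell)$ and $B>0$. For $r>R$ and $2\leq i\leq n-1$, put
\[
F_i(r)=Q_i(r,\ell)+B\,Q_i(r,r-R).
\]
By Eq.~\eqref{cut}, the second terms contribute at most $B$ to $\sum_{r>R}\sum_i\mu_i(r)F_i(r)$. Cut the rounds after $R$ into consecutive blocks of $2n\ell$ rounds. Since $\tau>T(\ell)$, some block $\mc{B}$ satisfies
\begin{equation}\label{block}
\sum_{r\in\mc{B}}\sum_{i=2}^{n-1}\mu_i(r)F_i(r)\leq2n\ell\tau.
\end{equation}
Inside $\mc{B}$, take intervals $I_1,\ldots,I_{n-1}$ of $\ell$ rounds each, in increasing order and separated by gaps of $\ell$ rounds. For $i\geq2$, call $r\in I_i$ \emph{good} if $F_i(r)\leq4n\tau/h$. Call all rounds of $I_1$ good. For $i\geq2$, Eq.~\eqref{block} shows that the other rounds of $I_i$ have total $\mu_i$-mass at most $h\ell/2$. By Eq.~\eqref{mass} and $\mu_i\leq1$, every $I_i$ therefore contains at least $h\ell/2$ good rounds.

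Choose a good $r_{n-1}\in I_{n-1}$ and work downward. Given a good $r_i\in I_i$ with $i\geq2$, the gap gives
\[
\sum_{s\in I_{i-1}}c_i(r_i,s)\leq Q_i(r_i,\ell)\leq\frac{4n\tau}{h}.
\]
So some good $r_{i-1}\in I_{i-1}$ has $c_i(r_i,r_{i-1})\leq8n\tau/(h^2\ell)$. Goodness also gives $Q_i(r_i,r_i-R)\leq4n\tau/(hB)$. We have found a passage after round $R$, of length at most $2n^2\ell$, whose loss is at most
\[
\Big(\frac{8n\tau}{h^2\ell}\Big)^{n-2}+\frac{4n^2\tau}{hB}.
\]
Let $B\ra\infty$ and $\tau\downarrow T(\ell)$. Since $R$ was arbitrary,
\[
\ell\,\eps(2n^2\ell)^{1/(n-2)}\leq\frac{8n}{h^2}\,T(\ell),\qquad\ell\geq\ell_*.
\]
The lemma follows from Eq.~\eqref{sumT} and the monotonicity of $\eps$.
\end{proof}

With bounded memory the loss is exponentially small. The proof adapts the principle that a stationary matrix product which tends to zero does so exponentially, see~\cite{BP}. We use two standard facts~\cite{Walters}. A homeomorphism of a non-empty compact metric space has an ergodic invariant probability measure. Under such a measure, almost every forward or backward orbit visits a given measurable set with frequency equal to its measure.

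\begin{lem}\label{expo}
For every sound rule with $d<\infty$ registers, there is $\rho\in(0,1)$ such that $\eps(\ell)\leq\rho^\ell$ for all large $\ell$.
\end{lem}
\begin{proof}
Let $A_r$ be the matrix $A$ of Eq.~\eqref{reg} at the $r$th update of sensor $2$, under the regular record. There $\mb{b}=\mb{0}$ and $\mb{a}=\mb{1}-A_r\mb{1}$, so telescoping gives
\[
Q_2(r,\ell)=\mb{e}_1^\top A_rA_{r-1}\cdots A_{r-\ell+1}\mb{1},\qquad\ell\leq r,
\]
where $\mb{e}_v$ is the $v$th unit vector. The pairs $(A_r,\mu_2(r))$ lie in a compact set. Let $X$ be the set of two-sided sequences $(\bar A_t,\bar\mu_t)_{t\in\mbb{Z}}$ that are coordinatewise limits of $(A_{r+t},\mu_2(r+t))_t$ along some sequence $r\ra\infty$. This set is non-empty and compact, and the shift is a homeomorphism of it. Fix an ergodic measure on $X$. Write
\[
\Phi(r,t)=\bar A_r\cdots\bar A_{t+1},\qquad\Phi(t,t)=I,\qquad\bar Q(r,\ell)=\mb{e}_1^\top\Phi(r,r-\ell)\mb{1}.
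\]
By Eq.~\eqref{mass}, every point of $X$ has $\bar\mu_r>0$ for some $r$. By Eq.~\eqref{cut}, every point satisfies $\sum_{\ell\geq1}\bar\mu_\ell\bar Q(\ell,\ell)\leq1$. Taking expectations and shifting each term, $\mbb{E}\sum_{\ell\geq1}\bar\mu_r\bar Q(r,\ell)\leq1$ for every $r$. Hence, almost surely,
\begin{equation}\label{zero}
\lim_{\ell\ra\infty}\bar Q(r,\ell)=0\qquad\mbox{whenever }\bar\mu_r>0.
\end{equation}

Let $S_t$ be the set of indices $v$ such that $\mb{e}_1^\top\Phi(r,t)\mb{e}_v>0$ for some $r\geq t$ with $\bar\mu_r>0$. For such $v$ and $r$, non-negativity gives
\[
\bar Q(r,r-t+H)\geq\big(\mb{e}_1^\top\Phi(r,t)\mb{e}_v\big)\big(\mb{e}_v^\top\Phi(t,t-H)\mb{1}\big).
\]
By Eq.~\eqref{zero}, the last factor tends to zero almost surely as $H\ra\infty$. Call $t$ \emph{contracting} if $\mb{e}_v^\top\Phi(t,t-H)\mb{1}\leq1/2$ for all $v\in S_t$. Since $|S_0|\leq d$, we can fix $H$ so that $0$ is contracting with probability greater than $1/2$.

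By ergodicity, there are a point of $X$ and an index $r$ with $\bar\mu_r>0$ such that, for all large $\ell$, at least $\ell/2$ of the times $t\in[r-\ell+H,r]$ are contracting. At least $\ell/(2H)$ of them lie in one residue class modulo $H$. The vector $\mb{e}_1^\top\Phi(r,t)$ is supported on $S_t$, so each contracting $t$ gives $\bar Q(r,r-t+H)\leq\bar Q(r,r-t)/2$. As $\bar Q(r,\cdot)$ is non-increasing, $\bar Q(r,\ell)\leq2^{-\ell/(2H)}$. By the definition of $X$,
\[
\liminf_{r\ra\infty}Q_2(r,\ell)\leq2^{-\ell/(2H)}\qquad\mbox{for all large }\ell.
\]
Finally, if $r-\ell>R$, the two rounds $r-\ell<r$ form a passage after round $R$. By Eq.~\eqref{loss}, its loss is at most $Q_2(r,\ell)$. Thus $\eps(n(\ell+1))\leq2^{-\ell/(2H)}$ for large $\ell$, and monotonicity completes the proof.
\end{proof}

\section{Stability under growing slice lengths}\label{stability}
We now state precisely the guarantee that we wish to improve.

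\begin{definition}
A rule \emph{converges} on a schedule if $\mb{x}(k)\ra u\mb{1}$ for all $\mb{x}(0)$ and $u$.
\end{definition}

\begin{definition}
Let $L=(L_\nu)_{\nu\geq1}$ be a non-decreasing sequence of integers with $L_\nu\geq n$. A rule \emph{tolerates} $L$ if it converges on every schedule that has, for some $\nu_0$, distinct slices $M_{j(\nu)}$, $\nu>\nu_0$, with $|M_{j(\nu)}|\leq L_\nu$.
\end{definition}

Nothing is assumed about the order of the selected slices or the lengths of the others. Allowing finitely many exceptions does not affect the criterion of~\cite{SK}, which rests on the divergence of a series. Our main result is the following.

\begin{thm}\label{main}
Let $n\geq3$, and let $L$ be a non-decreasing integer sequence with $L_\nu\geq n$.
\begin{enumerate}[(i)]
\item Some rule satisfying {\bf R0--R1} tolerates $L$ if and only if
\begin{equation}\label{c1}
\liminf_{\nu\ra\infty}\frac{L_\nu}{\nu^{1/(2n-4)}}=0.
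\end{equation}
In that case, for every non-decreasing unbounded function $D\geq2$, the rule can be chosen to be a freezing rule with $D(r)$ registers.
\item Some rule satisfying {\bf R0--R2}, with a finite number of registers, tolerates $L$ if and only if
\begin{equation}\label{c2}
\liminf_{\nu\ra\infty}\frac{L_\nu}{\ln\nu}<\infty.
\end{equation}
In that case one register suffices.
\end{enumerate}
\end{thm}
\begin{proof}
Write $q=n-2$. A rule that tolerates $L$ is sound, because $L_\nu\geq n$.

\emph{Case (i), necessity}: Suppose that a rule tolerates $L$ and that Eq.~\eqref{c1} fails. Then $L_\nu\geq c\,\nu^{1/(2q)}$ for some $c>0$ and all $\nu$. In the following sums we omit finitely many initial terms. Lemma~\ref{poly} and monotonicity give $\sum_m4^m\eps(2^m)^{1/q}<\infty$. Since $q\geq1$, also $\sum_m4^{mq}\eps(2^m)<\infty$. At most $(2/c)^{2q}4^{mq}$ indices $\nu$ satisfy $2^m\leq L_\nu<2^{m+1}$. Hence $\sum_\nu\eps(L_\nu)<\infty$, and Lemma~\ref{schedule} gives a contradiction.

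\emph{Case (i), sufficiency}: Choose $1\leq R_1<R_2<\cdots$ with $D(R_m)\geq m+2$. By Eq.~\eqref{c1}, we can choose $\nu_m\geq4R_m$ such that $\ell_m=L_{\nu_m}$ satisfies
\begin{equation}\label{scales}
\nu_m\geq4^{mq}\,\ell_m^{2q}.
\end{equation}
Put $\alpha_m=2^{-m}/\ell_m$ for $m\geq1$. Put $\ell_0=2$ and $\alpha_0=1-\sum_{m\geq1}\alpha_m\geq1/2$. Let $\gamma_0(r)=1/2$. For $m\geq1$, let $\gamma_m(r)=1/2$ if $r<R_m$, and $\gamma_m(r)=1/\ell_m$ otherwise. Until it reads the anchor, each sensor computes
\[
y_m(r)=(1-\gamma_m(r))\,y_m(r-1)+\gamma_m(r)\,z(r),\qquad\xi(r)=\sum_{m\geq0}\alpha_my_m(r),
\]
where every $y_m(0)$ is its initial state. Since $y_m(r)=y_0(r)$ for $r<R_m$, it needs to store only $\xi$, $y_0$, and those $y_m$ with $R_m\leq r$. This is a freezing rule with $D(r)$ registers.

For $s\geq1$, its coefficients are $c(r,s)=\sum_m\alpha_m\gamma_m(s)\prod_{t=s+1}^r(1-\gamma_m(t))$. Since $\gamma_m\geq1/\ell_m$,
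\[
Q(r,g)\leq W(g):=\sum_{m\geq0}\alpha_m(1-1/\ell_m)^g,\qquad\sum_{g\geq1}W(g)\leq\sum_{m\geq0}\alpha_m\ell_m\leq3.
\]
The term $m=0$ gives $w(1,G)\geq2^{-G-2}$. For $j\geq R_m$, the $m$th term gives
\[
w(j,G+\ell_m)\geq\frac{\alpha_m}{\ell_m}\Big(1-\frac1{\ell_m}\Big)^{G+\ell_m}\geq\frac{2^{-G-2}}{2^m\ell_m^2}.
\]
Take a schedule as in the definition of tolerance. For large $m$, at least $\nu_m-\nu_0-R_m\geq\nu_m/2$ slices $M_j$ have $j\geq R_m$ and $|M_j|\leq\ell_m$. By Eq.~\eqref{scales},
\[
\sum_jw(j,G+|M_j|)^q\geq2^{-(G+2)q-1}\,2^{mq}
\]
for all large $m$. The series therefore diverges, and Lemma~\ref{upper} applies.

\emph{Case (ii), necessity}: Suppose that a rule with finitely many registers tolerates $L$, and that $L_\nu/\ln\nu\ra\infty$. By Lemma~\ref{expo}, $\eps(L_\nu)\leq\nu^{-2}$ for large $\nu$. Lemma~\ref{schedule} again gives a contradiction.

\emph{Case (ii), sufficiency}: This is essentially the argument of~\cite{SK}, with a self-weight close to one. Suppose that $L_\nu\leq C\ln\nu$ for infinitely many $\nu$. Choose $\gamma\in(0,1)$ with $(1-\gamma)^{qC}\geq e^{-1/2}$, and use the freezing rule
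\begin{equation}\label{gain}
\xi(r)=(1-\gamma)\,\xi(r-1)+\gamma\,z(r).
\end{equation}
Here $W(g)=(1-\gamma)^g$ and $w(j,\ell)=\gamma(1-\gamma)^\ell$. For each of the above $\nu$, the series in Eq.~\eqref{div} is at least $\gamma^q(1-\gamma)^{Gq}(\nu-\nu_0)\nu^{-1/2}$. It therefore diverges, and Lemma~\ref{upper} applies.
\end{proof}

Thus, under {\bf R0--R2}, the logarithmic order in~\cite{SK} is optimal, even with diminishing weights and a global clock. Any unbounded supply of registers raises the threshold to $\nu^{1/(2n-4)}$, and storing the entire past raises it no further. The schedules in the necessity proofs are of a simple kind: each update reads one node, and only one sensor ever meets the anchor.

\section{Distributed Dynamic Fusion}\label{app}
The rule in Theorem~\ref{main}(i) is tailored to $L$. A designer who does not know the mobility may prefer a test in which every slice earns a credit $\varphi(|M_j|)$, and infinite total credit implies convergence. The norm bound of~\cite{SK} is such a test, with $\varphi(\ell)=\beta_1^\ell$. We now determine which monotone tests are possible.

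\subsection{Dynamic Leader-Follower}
Let $(p_t)_{t\geq0}$ be a positive non-increasing probability sequence with $\sum_ttp_t<\infty$. Consider the freezing rule
\begin{equation}\label{kernel}
\xi_i(r)=\sum_{t=0}^{r-1}p_t\,z_i(r-t)+\Big(\sum_{t\geq r}p_t\Big)x_i(0).
\end{equation}
For this rule, $W(g)=\sum_{t\geq g}p_t$ is summable and $w(j,\ell)=p_\ell$.

\begin{thm}\label{series}
Let $n\geq3$, and let $\varphi$ be a positive non-increasing function on the positive integers. Some rule satisfying {\bf R0--R1} converges on every schedule with $\sum_j\varphi(|M_j|)=\infty$ if and only if
\begin{equation}\label{test}
\sum_{\ell\geq1}\ell\,\varphi(\ell)^{1/(n-2)}<\infty.
\end{equation}
In that case a rule of the form~\eqref{kernel} suffices.
\end{thm}
\begin{proof}
Assume Eq.~\eqref{test}, and take $p_t$ proportional to $\varphi(\lfloor t/2\rfloor+1)^{1/(n-2)}$. Then $\sum_ttp_t<\infty$. For $\ell\geq G+2$ we have $\lfloor(G+\ell)/2\rfloor+1\leq\ell$. So, for each $G$, the ratio $p_{G+\ell}^{\,n-2}/\varphi(\ell)$ is bounded below by a positive constant. Lemma~\ref{upper} gives convergence.

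Conversely, suppose that Eq.~\eqref{test} fails and that a rule with the stated property exists. It is sound, since $\varphi(n)>0$. Lemma~\ref{poly} then implies $\liminf_\ell\eps(\ell)/\varphi(\ell)=0$. Choose $N_m\geq2n$ with $\eps(N_m)\leq2^{-m}\varphi(N_m)$. Form a sequence $(\ell_\nu)$ by listing each $N_m$ exactly $\lceil1/\varphi(N_m)\rceil$ times. Then
\[
\sum_\nu\eps(\ell_\nu)\leq\sum_m2^{-m}(1+\varphi(1))<\infty,\qquad\sum_\nu\varphi(\ell_\nu)=\infty.
\]
Since $\varphi$ is non-increasing, the schedule of Lemma~\ref{schedule} has $\sum_j\varphi(|M_j|)=\infty$. The rule does not converge on it, which is a contradiction.
\end{proof}

A single rule, independent of $n$ and $L$, comes within a logarithmic factor of the limit. Take Eq.~\eqref{kernel} with
\begin{equation}\label{universal}
p_t\ \propto\ \big((t+2)\ln(t+2)\big)^{-2}.
\end{equation}
By Lemma~\ref{upper}, it converges whenever
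\begin{equation}\label{utest}
\sum_j\big(|M_j|\ln|M_j|\big)^{-(2n-4)}=\infty.
\end{equation}
By Theorem~\ref{series}, no rule satisfying {\bf R0--R1} has this property once the logarithm is deleted from Eq.~\eqref{utest}.

\section{Illustrative Example}\label{example}
Let $n=3$, $u=0$ and $\mb{x}(0)=\mb{1}$. Build a slice of length $\ell$ as follows. Sensor $1$ reads the anchor. Sensor $2$ reads sensor $1$ once, and then reads sensor $3$ a total of $\ell-3$ times. Finally, sensor $3$ reads sensor $2$.

Under the constant-gain rule~\eqref{gain}, the value read by sensor $3$ is at least $(1-(1-\gamma)^{\ell-3})x_3$. The slice therefore multiplies $x_3$ by at least $1-\gamma(1-\gamma)^{\ell-3}$. Let the $j$th slice have length $3+\lceil j^{1/3}\rceil$. The product of these factors is positive for every $\gamma\in(0,1)$, so the rule fails. In contrast, the series~\eqref{utest} diverges, so the rule~\eqref{universal} converges. It still converges if these slices are permuted and arbitrary other slices are inserted among them.

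The following table applies Theorem~\ref{main} to three sensors, with any constant $c>0$.
\begin{center}
\begin{tabular}{l|c|c}
$L_\nu-3$ & bounded memory & unbounded memory\\\hline
$\lceil c\ln\nu\rceil$ & possible & possible\\
$\lceil(\ln\nu)^2\rceil$ & impossible & possible\\
$\lceil\sqrt{\nu/\ln(\nu+2)}\,\rceil$ & impossible & possible\\
$\lceil c\sqrt\nu\,\rceil$ & impossible & impossible
\end{tabular}
\end{center}

\section{Conclusion}\label{conc}
We have determined how fast a subsequence of slices, taken in arbitrary order, may grow in linear-convex fusion with $n\geq3$ anonymous sensors and one constant anchor. The threshold is logarithmic when each sensor has a fixed number of convexly updated registers. It is $\nu^{1/(2n-4)}$ as soon as this number may grow, and both boundary cases are settled. The proofs of impossibility use non-negative coefficients that depend neither on the values read nor on the identities of the neighbors. They make no claim about signed weights, nonlinear updates, identified neighbors, or messages that carry more than the state.

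\end{document}
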